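# One-Pass Majorization with a Learned Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimensions, the curvature of the Jebara–Choromanska partition function bound is compressed, during a single pass over the data, into a low-rank matrix plus a diagonal. This article asks how close one pass can come to the best bound of that form chosen in hindsight. The original rule loses a factor nearly linear in the dimension, as does every sketch whose diagonal is a multiple of the identity. We give a randomized one-pass algorithm with nearly linear memory that loses only polylogarithmic factors. A single output competes with all diagonal-plus-rank-$k$ bounds at once: in every unitarily invariant norm of the diagonal, in determinant, and entry by entry outside a small fraction of the features. The guarantee is optimal up to logarithmic factors, even among offline methods. Matching a nearly exact bound on every feature to a constant factor, by contrast, requires quadratic memory.

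## 1 Introduction

Quadratic majorization replaces a log-partition function by an upper bound that can be minimized in closed form [2, 3]. Jebara and Choromanska [1] gave such a bound for general log-linear models and conditional random fields (CRFs). Its curvature is a $d\times d$ sum of rank-one terms. For large $d$, their algorithm LowRankBound reads each term once, keeps $k$ eigenvectors and pays for whatever it discards by enlarging a diagonal matrix. They do not analyze how large this diagonal becomes. This article shows that a nearly optimal diagonal can be learned in the same single pass.

Matrix sketching provides the closest earlier work. Frequent Directions [4, 5] uses $O(kd)$ memory to bound a covariance matrix by a low-rank term plus a scalar shift, which can be about $d/k$ times larger than necessary. Price and Xun [6] showed that nearly linear memory recovers the top eigenvector of an arbitrarily ordered stream when the spectral ratio is polylogarithmic, and Kacham and Woodruff [7] sharpened the condition. Regret bounds for online PCA in linear memory appear in [8]. These results fix the Euclidean norm in advance. Choosing a diagonal amounts to choosing the norm, and the right choice may become clear only at the end of the stream. Methods that optimize a diagonal, such as minimum trace factor analysis [9] and optimal preconditioning [10, 11], access the matrix repeatedly. We know of no earlier one-pass method that competes with an arbitrary diagonal.

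Our construction assembles several known tools. They are the energy inequality for least-mean-squares (LMS) filters [12], the Benjamini–Hochberg rule [13] in its form for e-values [14], randomized range finding [15] and least-squares updating by rotations [16]. We also use the dyadic argument of Rademacher and Menshov, a version of which appears in [6].

Section 2 sets up the problem. Section 3 gives the algorithm and its guarantee, and Section 4 compares its output with the best bounds in hindsight. Section 5 gives two impossibility results and Section 6 closes with open questions. Full proofs are in the Supplement.

## 2 Low-Rank Partition Function Bounds

Consider a CRF with $t$ samples, at most $n$ labels per sample, features of norm at most $r$ in $\mathbb R^d$ and regularizer $\lambda>0$. At a parameter $\tilde\theta$, the bound of [1] majorizes the negative regularized log-likelihood by a tangent quadratic with curvature $\Sigma+\delta I$, where
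$$\Sigma=\sum_{i=1}^N r_ir_i^\top,\qquad \delta=t\lambda .$$
There are at most $tn$ vectors $r_i$, each of norm at most $r$, and they are generated one at a time. Any sequence can occur, since a binary sample with uniform prior and features $\pm r_i$ contributes $r_ir_i^\top$ at $\tilde\theta=0$.

Call $(L,D)$ a *rank-$k$ majorizer* if $L\succeq0$ has rank at most $k$, the matrix $D=\mathrm{diag}(D_1,\dots,D_d)$ satisfies $D\succeq\delta I$, and
$$\Sigma+\delta I\preceq L+D .$$
Using $L+D$ as the curvature keeps the updates monotone. If also $L\preceq\Sigma$, compression raises the bound at $\theta$ by at most $\frac12\sum_jD_j(\theta_j-\tilde\theta_j)^2$. The diagonal therefore measures the cost of compression.

Two existing choices of $D$ can be far too large. First, LowRankBound absorbs a discarded term $c\,vv^\top$ as $c\|v\|_1\mathrm{diag}|v|$.¹ Let $\delta=1$ and feed it the rows of an orthogonal Hadamard matrix, rescaled to distinct squared lengths in $[1,2]$. Every discarded row adds at least $I$. It ends with $D\succeq(d-k+1)I$, although $(0,3I)$ is a majorizer.

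Second, one may restrict $D$ to a multiple of $I$. Take $\Sigma=\delta d\sum_{j\le k+1}e_je_j^\top$. Any rank-$k$ majorizer of this kind has $\mathrm{tr}\,D\ge\delta d^2$, whereas $(0,\Sigma+\delta I)$ has trace $(k+2)\delta d$. So even exact PCA with the best scalar shift loses a factor $d/(k+2)$.

Throughout, the stream is fixed independently of the algorithm's randomness. We are given $N$ and a number $\Lambda_0=2^J\delta\ge\|\Sigma\|$ with $J\ge0$ an integer. By padding with zeros, $N$ is a power of two. Fix an integer
$$b\ \ge\ 2+\log_2\max\{N,\ d,\ \Lambda_0/\delta\}.$$
For a CRF one can take $b=O(\log(tnd(1+r^2/\lambda)))$. For $Q\subseteq\{1,\dots,d\}$, write $\sigma_{k+1}(\Sigma_{QQ})$ for the $(k+1)$-st largest eigenvalue of the principal submatrix on $Q$, taken to be zero if $k\ge|Q|$.

¹ As printed, the algorithm splits a new vector as $p+g$, with $p$ in the stored subspace, and omits the cross terms $pg^\top+gp^\top$. With stored direction $e_1$ and new vector $(2,1)^\top$ it adds $\mathrm{diag}(4,1)$, which does not dominate the outer product. We mean the repaired version, which diagonalizes the rank-$(k+1)$ matrix exactly.

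## 3 One-Pass Bounds for Large $d$

The algorithm is a chain of levels. Each level stores a low-rank part of its input, *retires* some features, and emits a residual stream whose curvature bound on the remaining features is half as large. Features that retire early receive large diagonal entries.

Formally, a level receives vectors $x_i$ together with sets $S_1\subseteq\dots\subseteq S_N$ of features already retired. This input is *$\Lambda$-bounded* if
$$\sum_{i'\le i}(x_{i'}^\top v)^2\le\Lambda\|v\|^2\quad\text{for all $i$ and all $v$ that vanish on $S_i$.}\tag{1}$$
The basic component is a normalized LMS filter. Each copy keeps its own state $W$, which has $d$ rows and starts at zero.

---
**Algorithm 1** Filter

Input: vector $x\in\mathbb R^d$, row vector $g$, parameter $\tau>0$

- $W\leftarrow W+x\,(g-x^\top W)/(\tau+\|x\|^2)$

Output: $x^\top W$

---

A level sends Gaussian noise through $q$ filters in succession. The filters nearly preserve any signal $(x_i^\top v)_i$ whose coefficients $v$ avoid the retired features. Each filter is also required to halve a bound on the noise energy, and features that would prevent this are retired. The noise that survives then nearly spans the large signals, and the level removes those signals by regression.

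Below, the dyadic intervals are the $2N-1$ blocks obtained by repeatedly halving $\{1,\dots,N\}$. The rank parameter $\ell<N$ is a power of two. We set $w=\lceil C(1+4b)\rceil$ and $m=\lceil C(\ell+4b)\rceil$, where $C$ is the absolute constant of Fact 1 in the Supplement.

---
**Algorithm 2** HalveBound

Input: $\Lambda$, $\ell$ and a stream $(x_i,S_i)$

Set $q=\log_2(N/\ell)$, $\tau=\Lambda/(8b)$, $N_s=2^{-s}N$ and $\eta_s=N_s\Lambda/(128b^6)$. Start with $U=0\in\mathbb R^{m\times m}$, $B=0\in\mathbb R^{m\times d}$, and all accumulators $\hat u$ and scores $\hat\phi$ at zero.

For $i=1,\dots,N$:

1. Draw rows $g_1,\dots,g_q\sim\mathcal N(0,I_w/w)$ and $g_{q+1}\sim\mathcal N(0,I_m/m)$.
2. For $s=1,\dots,q$:
   - For each feature $j$ and dyadic $I\ni i$, add $x_i(j)g_s$ to $\hat u_{s,j,I}$. If $i=\max I$, add $\|\hat u_{s,j,I}\|^2$ to $\hat\phi_{s,j}$ and delete that accumulator.
   - Let $R_{s,i}$ be the largest set $R$ such that $\hat\phi_{s,j}\ge\eta_s/|R|$ for all $j\in R$.
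   - Let $x_{s,i}$ be $x_i$ with its entries in $S_i\cup R_{s,i}$ set to zero.
   - For $s'=s+1,\dots,q+1$, set $g_{s'}\leftarrow\mathrm{Filter}_{s,s'}(x_{s,i},g_{s'},\tau)$.
3. Append the row $[\,g_{q+1}\ \ x_i^\top]$ to $[\,U\ \ B\,]$. By Givens rotations that keep $U$ upper triangular, bring this row to the form $[\,0\ \ x_i'^\top]$, and remove it.
4. Emit $x_i'$ and $S_i'=S_i\cup R_{1,i}\cup\dots\cup R_{q,i}$.

Output: $B$

---

The sets $R$ allowed in step 2 include the empty set and are closed under unions. Hence the largest one exists, and it is found by sorting. It grows with $i$ because the scores do. This is the selection rule of [13, 14].

---
**Algorithm 3** OnePassBound

Input: $\Lambda_0=2^J\delta$, $\ell$ and the stream $r_1,\dots,r_N$

1. Let $\Lambda_a=2^{-a}\Lambda_0$ and $(x_i^{(0)},S_i^{(0)})=(r_i,\emptyset)$.
2. Run levels $a=1,\dots,J$ concurrently. Level $a$ applies HalveBound with $\Lambda=\Lambda_{a-1}$ to $(x_i^{(a-1)},S_i^{(a-1)})$. It emits $(x_i^{(a)},S_i^{(a)})$ and returns $B_a$.
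3. For each feature $j$, let $a(j)$ be the largest $a\le J$ with $j\notin S_N^{(a)}$.

Output: $L=\sum_aB_a^\top B_a$ in factored form, and $D_j=b\,\Lambda_{a(j)}$

---

A general $\ell$ is first rounded up to a power of two. If it is then at least $\min\{N,d\}$, we store $\Sigma$ exactly and return $(\Sigma,\delta I)$.

**Theorem 1** *Let $\ell\ge b^2$. Algorithm 3 makes one pass, stores $O(b^2\ell d)$ real numbers and spends $O(b^2\ell d)$ arithmetic operations per vector. With probability at least $1-2^{-b}$, its output is a majorizer of rank $O(b\ell)$ with $L\preceq\Sigma$, and the sets $H_\beta=\{j:D_j>\beta\}$ satisfy*
$$|Q\cap H_\beta|\ \le\ \left(2^{10}b^9\,\frac{\sigma_{k+1}(\Sigma_{QQ})}{\beta}+2^9b^8\,\frac k\ell\right)|H_\beta| \tag{2}$$
*simultaneously for all $\beta\ge b\delta$, all $k\ge0$ and all sets of features $Q$.*

**Proof 1 (Sketch, details in the Supplement)** *The selection rule keeps the $p$-th largest score accumulated before retirement below $\eta_s/p$. This forces the noise energy after $s$ filters down to $N_s$. After $q$ filters, $O(\ell)$ noise columns capture the large signals, so the emitted stream is $\Lambda/2$-bounded. Conversely, unretired features whose covariance has few large eigenvalues have small total score. They can form only a small fraction of any selected set.*

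Inequality (2) is a false discovery guarantee. A large entry $D_j$ declares feature $j$ expensive, and few of these declarations fall in any set $Q$ that a rank-$k$ term could have made cheap. The algorithm is not told $k$, $Q$ or $\beta$.

For CRF training, Algorithm 3 is run with fresh randomness at each iteration, and $L+D$ is inverted by the Woodbury formula as in [1]. Each update is then monotone with probability at least $1-2^{-b}$.

## 4 Comparison with the Best Bound in Hindsight

Every competing majorizer certifies that certain sets $Q$ are cheap. Applying (2) to these sets gives the following.

**Corollary 1** *On the event of Theorem 1, statements (a)–(c) hold for every rank-$k$ majorizer $(L^*,D^*)$, and (d) holds as well.*

*(a) If $\ell\ge2^{11}b^8k$, then $\|D\|\le2^{13}b^9\|D^*\|$ in every unitarily invariant norm, including the trace norm.*

*(b) If $0<\epsilon<1$ and $\ell\ge2^{10}b^9k/\epsilon$, then $D_j\le2^{12}b^{10}\epsilon^{-1}D_j^*$ for all but at most $\epsilon d$ features $j$.*

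*(c) If $\ell\ge2^{10}b^{10}k$, then $\det(L+D)^{1/d}\le2^{15}b^{11}\det(L^*+D^*)^{1/d}$.*

*(d) Writing $\mathrm{val}(M)=\max_{v\in\{\pm1\}^d}v^\top Mv$, we have*
$$\mathrm{val}(\Sigma+\delta I)\le\mathrm{val}(L+D)\le2^{14}b^9\,\mathrm{val}(\Sigma+\delta I).$$

Thus $\tilde O(kd)$ memory replaces the polynomial losses of Section 2 by polylogarithmic ones. Part (d) says that one pass and $\tilde O(d)$ memory determine the value of the positive semidefinite Grothendieck problem to a polylogarithmic factor.

The guarantee also tolerates corrupted features. Suppose that deleting $p$ unknown features leaves a covariance with $\sigma_{k+1}\le\xi$, where $\xi\ge\delta$. Take $\ell$ as in (a) and $\beta=2^{12}b^9\xi$. Then (2) gives $|H_\beta|\le2p$, and on the remaining features $L$ approximates $\Sigma$ to spectral error $\beta$. The memory does not depend on $p$.

## 5 Limits of Low-Rank Bounds

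Up to powers of $b$, neither term in (2) can be improved, even with unrestricted access to $\Sigma$.

**Theorem 2** *Let $\Sigma$ be block diagonal with $2\ell$ all-ones blocks of size $p\times p$, and let $\beta=p/2$. For every rank-$\ell$ majorizer, $H_\beta$ is nonempty and the following hold.*

*(a) Some $Q$ has $\sigma_1(\Sigma_{QQ})=1$ and $|Q\cap H_\beta|\ge|H_\beta|/(4\beta)$.*

*(b) For each $k\le\ell$, some $Q$ has $\sigma_{k+1}(\Sigma_{QQ})=0$ and $|Q\cap H_\beta|\ge k|H_\beta|/(4\ell)$.*

One might still hope to remove the exceptions in Corollary 1(b) when some competitor approximates $\Sigma$ well in every direction. An offline method could simply return that competitor. A one-pass method cannot, whatever form its output takes.

**Theorem 3** *There is a constant $c>0$ such that the following holds for large $d$ and $1\le\alpha\le c\sqrt{d/\log d}$. Consider streams of at most $d^3$ vectors in $\{0,\pm1\}^d$ for which some diagonal-plus-rank-one matrix $M^*$ satisfies $\Sigma\preceq M^*\preceq3\Sigma$. Suppose a randomized one-pass algorithm returns, on each such stream and with probability at least $2/3$, a matrix $M$ with $\Sigma\preceq M\preceq\alpha\Sigma$. Then it uses $\Omega(d^2/\alpha^2)$ bits of memory.*

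As in the lower bounds of [6, 18], the proof appends vectors that force the algorithm to reveal an earlier one. Here the appended vectors change only the diagonal of $\Sigma$.

## 6 Discussion

A single pass suffices to learn the diagonal of a low-rank partition function bound. The result is within polylogarithmic factors of every competitor on almost all features, and the remaining features cannot be handled in nearly linear memory.

These results are asymptotic. The powers of $b$ are too large for the stated parameters to be practical, the rank exceeds $k$ by a polylogarithmic factor, and no experiments are reported. The analysis assumes exact arithmetic, and the bound is valid with high probability rather than with certainty. It remains open to find the right power of $b$ and to extend the construction to the junction tree recursion of [1].

# Supplementary Material

## Supplement for Section 3

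The only probabilistic input is the Gaussian sample covariance bound of [19], in the following form.

**Fact 1** *There is an absolute constant $C$ with this property. Let $F$ be a fixed matrix with $\|F\|\le1$ and $\|F\|_F^2\le\rho$, and let $u\ge1$. If $G$ has $m\ge C(\rho+u)$ columns and independent $\mathcal N(0,1/m)$ entries, then $\|F(I-GG^\top)F^\top\|\le1/8$ with probability at least $1-e^{-u}$.*

We prove four lemmas about one level and then combine the levels.

For $X\in\mathbb R^{N\times d}$, let $A$ be the lower triangular part of $XX^\top/\tau$, diagonal included, and put $T=(I+A)^{-1}A$. Suppose Filter is run on the rows $x_i^\top$ of $X$ with inputs $g_i$ and outputs $\hat g_i$. Its update is equivalent to
$$W_i=W_{i-1}+x_i(g_i-\hat g_i)/\tau,\qquad \hat g_i=x_i^\top W_i .$$
Hence $\hat g=A(g-\hat g)$, that is, $\hat g=Tg$. The matrix $T$ is lower triangular, and its leading blocks are the corresponding matrices for prefixes of the stream.

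**Lemma 1** *Let $A_s,T_s$ be formed in this way from $X_s$, for $s=1,\dots,q$. Then $\|T_s\|\le1$ and $\|T_sy\|\le\|A_sy\|$ for all $y$. If $y=X_1v=\dots=X_qv$, then*
$$\|y-T_q\cdots T_1y\|^2\le q\tau\|v\|^2 .$$

**Proof of Lemma 1** Put $E_s=(I+A_s)^{-1}=I-T_s$. Since $A_s+A_s^\top\succeq X_sX_s^\top/\tau$,
$$(I+A_s)(I+A_s)^\top\succeq I+A_sA_s^\top+X_sX_s^\top/\tau .$$
Multiplying by $E_s$ on the left and $E_s^\top$ on the right gives
$$I\succeq E_sE_s^\top+T_sT_s^\top+E_sX_sX_s^\top E_s^\top/\tau .\tag{3}$$
So $E_s$ and $T_s=E_sA_s$ are contractions, which proves the first two claims.

Let $P_s=T_q\cdots T_{s+1}$, with $P_q=I$, and let $Z_s=P_sE_sX_s$. Then
$$y-P_0y=\sum_s(P_s-P_{s-1})y=\sum_sZ_sv .$$
By (3),
$$\sum_sZ_sZ_s^\top\preceq\tau\sum_s\left(P_sP_s^\top-P_{s-1}P_{s-1}^\top\right)\preceq\tau I .$$
Thus $[Z_1\ \cdots\ Z_q]$ has norm at most $\sqrt\tau$. Apply it to $q$ stacked copies of $v$. ∎

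Now fix a call of HalveBound. Let $X$, $X'$ and $X_s$ have rows $x_i^\top$, $x_i'^\top$ and $x_{s,i}^\top$. Put $F_0=I$ and $F_s=T_s\cdots T_1$. Let $G_s$ collect the rows $g_s$ drawn in step 1. At the moment $g_s$ is used, it has become row $i$ of $F_{s-1}G_s$. The matrix $F_{s-1}$ depends only on the input and on $G_1,\dots,G_{s-1}$. Define
$$u_{s,j,I}=\sum_{i\in I}x_i(j)\,F_{s-1}(i,\cdot),\qquad \phi_{s,j}(i)=\sum_{I\text{ dyadic},\ \max I\le i}\|u_{s,j,I}\|^2 .$$
The score $\hat\phi_{s,j}(i)$ at time $i$ is the same sum with $u_{s,j,I}G_s$ in place of $u_{s,j,I}$. We use two accuracy conditions:

- **(A1)** $\frac12\|u_{s,j,I}\|^2\le\|u_{s,j,I}G_s\|^2\le2\|u_{s,j,I}\|^2$ for all $s\le q$, all $j$ and all dyadic $I$.
- **(A2)** $\|F_q(I-G_{q+1}G_{q+1}^\top)F_q^\top\|\le1/8$.

Each time $i$ lies in at most $b$ dyadic intervals. The binary expansion of $i$ partitions $\{1,\dots,i\}$ into a family $\mathcal P(i)$ of at most $b$ dyadic intervals, with $\mathcal P(0)=\emptyset$.

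**Lemma 2** *If the input is $\Lambda$-bounded and (A1) holds, then $\|F_s\|_F^2\le N_s$ for $s=0,\dots,q$.*

**Proof of Lemma 2** The case $s=0$ is an equality. Fix $s\ge1$. Let $i_j$ be the last time $i$ at which $j\notin S_i\cup R_{s,i}$, or $0$ if there is none. These sets increase, so $x_{s,i}(j)$ equals $x_i(j)$ for $i\le i_j$ and is zero afterwards.

First we bound the scores at the times $i_j$. Suppose a set $R$ of $p\ge1$ features has $\hat\phi_{s,j}(i_j)\ge\eta_s/p$ for all $j\in R$. Choose $j^*\in R$ with the largest $i_j$. Scores never decrease, so $R$ is an allowed set at time $i_{j^*}$. Then $j^*\in R_{s,i_{j^*}}$, contrary to the definition of $i_{j^*}$. Hence the $p$-th largest of the numbers $\hat\phi_{s,j}(i_j)$ is below $\eta_s/p$. With (A1),
$$\sum_j\phi_{s,j}(i_j)\le2\eta_s(1+\ln d)\le2b\eta_s .\tag{4}$$

Next we bound $\|X_s\|$. Given $v$, let $v^I$ keep the entries $j$ with $I\in\mathcal P(i_j)$ and set the others to zero. Then $x_{s,i}^\top v=\sum_{I\ni i}x_i^\top v^I$, and $v^I$ vanishes on $S_{\max I}$. By Cauchy–Schwarz and (1),
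$$\|X_sv\|^2\le b\sum_I\sum_{i\in I}(x_i^\top v^I)^2\le b\Lambda\sum_I\|v^I\|^2\le b^2\Lambda\|v\|^2 .\tag{5}$$

Finally, let $V_I\in\mathbb R^{d\times N}$ have $j$-th row $u_{s,j,I}$ if $\max I\le i_j$ and zero otherwise. Since $x_{s,i}(j)\ne0$ implies $i\le i_j$, row $i$ of $\tau A_sF_{s-1}$ is
$$\sum_jx_{s,i}(j)\sum_{i'\le i}x_{i'}(j)F_{s-1}(i',\cdot)=\sum_{I\in\mathcal P(i)}x_{s,i}^\top V_I .$$
Lemma 1, Cauchy–Schwarz, (5) and (4) now give
$$\|F_s\|_F^2\le\|A_sF_{s-1}\|_F^2\le\frac b{\tau^2}\sum_I\|X_sV_I\|_F^2\le\frac{b^3\Lambda}{\tau^2}\sum_j\phi_{s,j}(i_j)\le\frac{2b^4\Lambda\eta_s}{\tau^2}=N_s .\qquad∎$$

**Lemma 3** *We always have $X^\top X=B^\top B+X'^\top X'$. If the input is $\Lambda$-bounded and (A2) holds, the emitted stream is $\Lambda/2$-bounded.*

**Proof of Lemma 3** Fix $i$. Let $X_{\le i}$, $X'_{\le i}$ and $Y$ be the first $i$ rows of $X$, $X'$ and $F_qG_{q+1}$. The rotations up to time $i$ form an orthogonal matrix $O$ with
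$$O\begin{bmatrix}0&0\\Y&X_{\le i}\end{bmatrix}=\begin{bmatrix}U&B\\0&X'_{\le i}\end{bmatrix}.$$
At $i=N$, comparing Gram matrices gives the first claim. Applying both sides to the vector $(-z,v)$ gives $\|X'_{\le i}v\|\le\|X_{\le i}v-Yz\|$ for all $z$. So if $\Pi$ is the orthogonal projector onto the column span of $Y$,
$$\|X'_{\le i}v\|\le\|(I-\Pi)X_{\le i}v\| .$$

Let $F$ be the leading $i\times i$ block of $F_q$. As $F_q$ is lower triangular, (A2) implies $\|FF^\top-YY^\top\|\le1/8$. Therefore
$$\|(I-\Pi)F\|^2=\|(I-\Pi)(FF^\top-YY^\top)(I-\Pi)\|\le1/8 .$$

Suppose $v$ vanishes on $S'_i$ and put $y=X_{\le i}v$. Up to time $i$, no entry in the support of $v$ has been set to zero for any filter. Lemma 1 thus applies to this prefix and gives
$$\|y-Fy\|^2\le q\tau\|v\|^2\le\Lambda\|v\|^2/8 .$$
Also $\|y\|^2\le\Lambda\|v\|^2$ by (1). Hence
$$\|X'_{\le i}v\|\le\|y-Fy\|+\|(I-\Pi)F\|\,\|y\|\le2\sqrt{\Lambda/8}\,\|v\|=\sqrt{\Lambda/2}\,\|v\| .\qquad∎$$

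**Lemma 4** *Suppose the input is $\Lambda$-bounded and (A1) holds. Let $Q$ be disjoint from $S_N$, with $\sigma_{k+1}((X^\top X)_{QQ})\le\xi$. Then for $s=1,\dots,q$,*
$$|Q\cap R_{s,N}|\le256\,b^7\left(\frac{2\xi}\Lambda+\frac k{N_s}\right)|R_{s,N}| .$$

**Proof of Lemma 4** Let $X_Q$ consist of the columns of $X$ in $Q$. By (1), all eigenvalues of $X_QX_Q^\top$ are at most $\Lambda$. At most $k$ of them exceed $\xi$. So $X_QX_Q^\top\preceq\xi I+K$ for some $K\succeq0$ with $\mathrm{tr}\,K\le k\Lambda$.

For a dyadic interval $I$, let $F_I$ consist of the rows of $F_{s-1}$ in $I$. By Lemma 1, $\|F_I\|\le1$. Thus
$$\sum_{j\in Q}\|u_{s,j,I}\|^2=\mathrm{tr}\left(F_I^\top(X_QX_Q^\top)_{II}F_I\right)\le\xi\|F_I\|_F^2+\mathrm{tr}\,K_{II}.$$
Sum over $I$, and use (A1) and Lemma 2, to get
$$\sum_{j\in Q}\hat\phi_{s,j}(N)\le2b\,(\xi N_{s-1}+k\Lambda).$$
Every member of $R_{s,N}$ has score at least $\eta_s/|R_{s,N}|$. Therefore
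$$|Q\cap R_{s,N}|\le\frac{2b(\xi N_{s-1}+k\Lambda)}{\eta_s}\,|R_{s,N}| .$$
Substituting $\eta_s$ and $N_{s-1}=2N_s$ gives the claim. ∎

**Proof of Theorem 1** When $\Sigma$ is stored exactly, the sets $H_\beta$ in question are empty and the claims are immediate. Otherwise $\ell<\min\{N,d\}$.

*Probability.* Condition on the randomness of all earlier levels, and suppose the input of the current level is $\Lambda$-bounded. Reveal $G_1,\dots,G_q$ in turn. Each $u_{s,j,I}$ is determined before $G_s$ is revealed. Apply Fact 1 to this row vector, normalized if it is nonzero, with $\rho=1$ and $u=4b$. It shows that each condition in (A1) fails with probability at most $e^{-4b}$.

If (A1) holds, Lemmas 1 and 2 give $\|F_q\|\le1$ and $\|F_q\|_F^2\le\ell$. The matrix $G_{q+1}$ is independent of everything revealed so far, so (A2) fails with probability at most $e^{-4b}$. If both conditions hold, Lemma 3 makes the next input $\Lambda/2$-bounded.

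The first input is $\Lambda_0$-bounded. All levels together involve at most $2b^2Nd\le2^{4b}$ conditions. They all hold with probability at least $1-2^{4b}e^{-4b}\ge1-2^{-b}$, and we assume this from now on.

*Validity.* Let $\Sigma^{(a)}=\sum_ix_i^{(a)}x_i^{(a)\top}$ and $S^{(a)}=S_N^{(a)}$. By Lemma 3,
$$\Sigma=\Sigma^{(0)}\succeq\Sigma^{(1)}\succeq\dots\succeq\Sigma^{(J)}=\Sigma-L\succeq0 .$$
Split any $v$ as $\sum_{a=0}^Jv_a$, where $v_a$ is supported on $\{j:a(j)=a\}$ and so vanishes on $S^{(a)}$. Then
$$v^\top(\Sigma-L)v\le(J+1)\sum_av_a^\top\Sigma^{(a)}v_a\le(J+1)\sum_a\Lambda_a\|v_a\|^2 .$$
Since $\Lambda_a\ge\delta$ and $b\ge J+2$, this gives $\Sigma+\delta I\preceq L+D$. The rank of $L$ is at most $Jm=O(b\ell)$.

*Inequality (2).* Fix $\beta\ge b\delta=b\Lambda_J$, and let $a$ be the smallest index with $b\Lambda_a\le\beta$. Then $H_\beta=S^{(a)}$. If $a=0$ this set is empty. Otherwise $\Lambda_{a-1}>\beta/b$.

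Put $\xi=\sigma_{k+1}(\Sigma_{QQ})$. For $1\le a'\le a$, let $Q_{a'}=Q\setminus S^{(a'-1)}$. Because $\Sigma^{(a'-1)}\preceq\Sigma$ and $Q_{a'}\subseteq Q$, Lemma 4 applies at level $a'$ to $Q_{a'}$ with this $\xi$.

A feature in $Q\cap H_\beta$ is first retired at some level $a'\le a$. It then lies in $Q_{a'}$ and in one of the sets $R_{s,N}$ of that level. All of these sets $R_{s,N}$ are contained in $H_\beta$. Hence
$$|Q\cap H_\beta|\le256\,b^7|H_\beta|\sum_{a'=1}^a\sum_{s=1}^q\left(\frac{2\xi}{\Lambda_{a'-1}}+\frac k{N_s}\right).$$
The geometric sums satisfy $\sum_{a'}1/\Lambda_{a'-1}\le2b/\beta$ and $\sum_s1/N_s\le2/\ell$. As $a,q\le b$, the double sum is at most $4b^2\xi/\beta+2bk/\ell$. This is (2).

*Resources.* At one level, the filters hold $O(b^2w+bm)$ vectors of length $d$. The unfinished accumulators hold $O(b^2wd)$ numbers, and $[U\ B]$ holds $m(m+d)$. Each stored number takes part in $O(1)$ operations per input, and sorting adds $O(bd\log d)$. Here $w=O(b)$, $m=O(\ell)$ and $b^2\le\ell<d$. So one level costs $O(b\ell d)$, and there are at most $b$ levels. ∎

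## Supplement for Section 4

**Proof of Corollary 1** For $\xi\ge\delta$, let $Q_\xi=\{j:D_j^*\le\xi\}$. On these features $\Sigma\preceq L^*+\xi I$, so $\sigma_{k+1}(\Sigma_{Q_\xi Q_\xi})\le\xi$.

(a) Let $\alpha=2^{12}b^9$. By (2), at most half of $H_{\alpha\xi}$ lies in $Q_\xi$. Hence
$$|\{j:D_j>\alpha\xi\}|\le2\,|\{j:D^*_j>\xi\}| .$$
Sort both diagonals in decreasing order and take $\xi=D^*_{(i)}$. The right side is at most $2i-2$. So $D_{(2i)}\le D_{(2i-1)}\le\alpha D^*_{(i)}$ whenever these entries exist. The odd-numbered entries of $D$ therefore form a matrix of norm at most $\alpha\|D^*\|$, and so do the even-numbered ones. The triangle inequality gives (a).

(b) Let $\alpha=2^{11}b^{10}/\epsilon$. By (2), $|Q_\xi\cap H_{\alpha\xi}|\le\epsilon d/b$ for every $\xi\ge\delta$. Suppose $D_j>2\alpha D_j^*$. Choose $\xi=2^i\delta$, with $i\ge0$ an integer, such that $D_j^*\le\xi<2D_j^*$. Then $j\in Q_\xi\cap H_{\alpha\xi}$. Since $D_j\le b2^J\delta$, we must have $i<J$. A union over these $J\le b$ values of $i$ proves (b).

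(c) Let $M^*=L^*+D^*$. We have $L+D\preceq M^*+D$ and $M^*\succeq D^*$. Therefore
$$\frac{\det(L+D)}{\det M^*}\le\det\left(I+D^{1/2}(M^*)^{-1}D^{1/2}\right)\le\prod_j\left(1+D_j/D_j^*\right).$$
By (b) with $\epsilon=1/b$, all but at most $d/b$ factors are at most $2^{13}b^{11}$. Every factor is at most $1+b2^J\le4^b$. The product is thus at most $(2^{15}b^{11})^d$.

(d) The lower bound follows from $\Sigma+\delta I\preceq L+D$. In dual form, Nesterov's theorem [17] states that every $M\succeq0$ has a diagonal $D^*\succeq M$ with $\mathrm{tr}\,D^*\le\frac\pi2\mathrm{val}(M)$. Apply it to $M=\Sigma+\delta I$ and use (a) with $k=0$. Since $L\preceq M$,
$$\mathrm{val}(L+D)\le\mathrm{val}(M)+\mathrm{tr}\,D\le(1+2^{12}\pi b^9)\,\mathrm{val}(M)\le2^{14}b^9\,\mathrm{val}(M).\qquad∎$$

## Supplement for Section 5

**Proof of Theorem 2** Call a block *covered* if $\mathbf 1\mathbf 1^\top\preceq D$ on that block. If $\ell+1$ blocks were uncovered, the block diagonal matrix $\Sigma-D$ would have at least $\ell+1$ positive eigenvalues. This contradicts $\Sigma-D\preceq L$. So at least $\ell$ blocks are covered.

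In a covered block, let $P$ be the set of features with $D_j\le p/2$. Testing on the indicator of $P$ gives $|P|^2\le|P|p/2$. Hence at least $p/2$ features of each covered block lie in $H_\beta$. Also $|H_\beta|\le d=2\ell p$.

For (a), let $Q$ contain one member of $H_\beta$ from each of $\ell$ covered blocks. Then $\Sigma_{QQ}=I$ and $|Q|/|H_\beta|\ge1/(2p)=1/(4\beta)$.

For (b), let $Q$ be the union of $k$ covered blocks. Then $\Sigma_{QQ}$ has rank $k$ and $|Q\cap H_\beta|\ge kp/2\ge k|H_\beta|/(4\ell)$. ∎

The last proof uses the following consequence of [20]. The Gaussian bound there passes to random signs by the contraction principle.

**Fact 2** *Let $Y$ have at most $d$ rows and at most $d$ columns. Suppose its entries are independent uniform signs on a fixed pattern and zero elsewhere, with at most $\nu$ nonzero entries in each row and each column. Then $\mathrm E\|Y\|=O(\sqrt\nu+\sqrt{\log d})$.*

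**Proof of Theorem 3** Let $p=\lfloor c_0d/\alpha\rfloor$, where the small absolute constant $c_0$ is fixed below. If $c$ is small enough in terms of $c_0$, then $p^2/d\ge12\ln d$.

Fix sets $P_1,\dots,P_p$ of $p$ features each, such that any two share at most $2p^2/d$ features and each feature lies in at most $2p^2/d$ sets. Such sets exist. For independent uniform choices, each of these at most $d^2$ conditions fails with probability at most $e^{-p^2/(3d)}\le d^{-4}$, by the Chernoff bound.

*The stream.* It begins with independent vectors $z_1,\dots,z_p$, where $z_i$ has uniform random signs on $P_i$ and zeros elsewhere. Fix an index $i$ and put $K=\sum_{i'\ne i}z_{i'}z_{i'}^\top$. Always $\|K\|\le\mathrm{tr}\,K\le p^2$. By Fact 2 and Markov's inequality, there is an absolute constant $C_1\ge1$ such that, with probability at least $0.9$,
$$\|K_{P_iP_i}\|\le\Delta:=\lceil C_1p^2/d\rceil .\tag{6}$$
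Continue the stream with $\Delta$ copies of $e_j$ for each $j\in P_i$, and $p^2$ copies of $e_j$ for each $j\notin P_i$. This suffix does not depend on the signs, and the total length is at most $d^3$.

Let $D_0$ be the diagonal matrix contributed by the suffix, so that $\Sigma=z_iz_i^\top+K+D_0$. Under (6), splitting a vector into its parts on and off $P_i$ shows that $K\preceq2D_0$. Hence
$$\Sigma\preceq z_iz_i^\top+3D_0\preceq3\Sigma ,$$
and the stream is of the required kind. With probability at least $0.9\cdot\frac23=0.6$, both (6) and $\Sigma\preceq M\preceq\alpha\Sigma$ hold.

*Decoding.* On this event, restrict all matrices and vectors to $P_i$. Then $M\succeq z_iz_i^\top$ and
$$\sigma_2(M)\le\alpha\sigma_2(\Sigma)\le2\alpha\Delta\le4C_1c_0\,p\le p/100,$$
where we fix $c_0=1/(400C_1)$. Let $u$ be a top eigenvector of $M$ and write $z_i=\gamma u+e$ with $e\perp u$. Then
$$\|e\|^4=(z_i^\top e)^2\le e^\top Me\le\sigma_2(M)\|e\|^2,$$
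so $\|e\|^2\le p/100$. Wherever $z_i(j)$ differs from the sign of $\gamma u(j)$, we have $|e(j)|\ge1$. Thus $z_i$ is within Hamming distance $p/100$ of $\pm\mathrm{sign}(u)$. The output $M$ therefore determines a list of at most $2^{1+0.09p}$ sign vectors that contains $z_i$.

*Counting bits.* Let $\mathcal W$ be the memory state after $z_1,\dots,z_p$, and let $\omega$ be the algorithm's randomness. For every $i$, the list above can be computed from $(\mathcal W,\omega)$ by running the suffix for $i$. It contains $z_i$ with probability at least $0.6$. Conditioning on whether it does, the Shannon entropy satisfies
$$\mathsf H(z_i\mid\mathcal W,\omega)\le1+(1+0.09p)+0.4p\le2+p/2 .$$
The vectors $z_i$ have $p^2$ bits of joint entropy and are independent of $\omega$. Therefore
$$\mathsf H(\mathcal W)\ge p^2-\sum_i\mathsf H(z_i\mid\mathcal W,\omega)\ge p^2/2-2p=\Omega(d^2/\alpha^2).\qquad∎$$
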